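\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\A{\bm A}\def\B{\bm B}\def\X{\bm X}\def\x{\bm x}
\def\CC{\mathbb C}\def\EE{\mathbb E}\def\PP{\mathbb P}
\def\eps{\varepsilon}

\begin{document}
\title{The Noise Cost of Unambiguous Delay-Doppler Recovery from Phase Coded Pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A radar that transmits $P$ pulses with random phases can separate $Q$ range ambiguity orders. Without noise, it identifies every on-grid scene with fewer than $(P-Q+2)/2$ targets per folded range bin. Existing guarantees in noise cover only a vanishing fraction of this number. We bound the worst-case noise amplification at every constant fraction of it. For fixed $Q$ and $\eps>0$, we prove that with high probability a random phase code recovers all scenes with up to $(1-\eps)P/2$ targets per bin, amplifying the noise by at most $\exp(C\log^2P)$. A signal to noise ratio (SNR) of $O(\log^2P)$ dB therefore suffices to approach the noiseless limit. We also prove that a bounded SNR never suffices. For every phase code, the amplification is unbounded and $\ell_1$ minimization fails already at $P/(\log P)^c$ targets. For random codes whose length is a power of two, $\Omega(\log P)$ dB are necessary. The main tool for the upper bound is the Ohsawa--Takegoshi extension theorem.
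\end{abstract}

\section{Introduction}

A uniform pulse train measures delay only modulo its pulse repetition interval (PRI), and a longer PRI narrows the range of measurable velocities. Changing the phase from pulse to pulse removes this conflict, because echoes of different ambiguity orders then carry different shifts of the code. Liu, Cohen, Huang, Liu and Eldar \cite{liu} analyzed this scheme together with sub-Nyquist sampling \cite{barilan}. They proved that, for $P$ pulses and $Q$ ambiguity orders, any $P-Q+1$ columns of the slow-time matrix are almost surely independent. About $P/2$ targets per folded range bin are thus identifiable without noise. Their simulations show $\ell_1$ minimization falling short of this number.

Linear independence does not tell how much noise can be tolerated. The full spark theorems for cyclic Gabor systems \cite{lpw,mal} are also qualitative, and the recent explicit construction in \cite{dli} gives no uniform bound on singular values. A union bound over supports does not help much. There are exponentially many supports, and for some of them the probability of a singular value below $\tau$ is at least a fixed power of $\tau$. This route asks for an SNR in dB at least proportional to $P$.

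Bounded noise amplification is known for sparser scenes. Random cyclic Gabor matrices are restricted isometries up to sparsity $cP/\log^4P$ \cite{kmr}, and two randomly modulated line spectra can be separated with logarithmic losses \cite{lichi}. For proportional samples of bounded orthonormal systems, uniform recovery has reached sparsity of order $P/(\log P\log\log P)$ \cite{bik}. Linear sparsity was obtained for such systems in \cite{chen}, for a random support. To our knowledge, no subexponential bound on the amplification was available for all supports of linear size in the phase coded model, even for $Q=2$.

This paper proves three results. The first and main one is that, for every fixed $Q$, random phase coding has amplification at most $\exp(C\log^2P)$ up to $(1-\eps)$ times the noiseless limit. The second is that no phase code has bounded amplification, or admits uniform $\ell_1$ recovery, at any constant fraction of that limit. Unstructured Gaussian matrices have both properties \cite{ct}. The third gives stronger lower bounds for random codes. When $P$ is a power of two, the required SNR in dB lies between $c\log P$ and $C\log^2P$.

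The main proof treats a sparse vector one magnitude scale at a time, an idea familiar from random matrix theory \cite{rv} and Euclidean sections \cite{glr}. Each scale needs a very small failure probability, although all ambiguity orders share the same $P$ random phases. We obtain it for Gaussian codes from the Ohsawa--Takegoshi theorem \cite{ot,blocki}, used in the spirit of Demailly and Koll\'ar \cite{dk} and Berndtsson \cite{bern}. We then transfer it to codes of constant modulus. The second result adapts the cube lemma \cite{sz} and the principle that thin sets in harmonic analysis contain no large parallelepipeds \cite{fp,hare}. The third uses a comb argument similar to one in \cite{blm}.

Section~\ref{s2} sets up the model, and Section~\ref{s3} relates recovery to singular values. Section~\ref{s4} states the recovery guarantee, which is proved in the Appendix. Section~\ref{s5} proves the lower bounds, and Section~\ref{s6} concludes.

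\emph{Notation:} Indices start at zero, $W_P=e^{-2\pi\mathrm i/P}$, and $\log$ is the natural logarithm. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_0$ for the number of nonzero entries, and $(\cdot)^{\mathrm H}$ for the conjugate transpose.

\section{Problem Formulation}\label{s2}

\subsection{Signal model}

We use the on-grid model of \cite{liu}. Pulse $p$ carries a factor $z[p]$ with $|z[p]|=1$, for $0\le p<P$, and $z[p]=0$ for $p<0$. We call $z$ a \emph{phase code}. It is \emph{random} if its phases are independent and uniform. A target has a folded range bin among $N$, a Doppler bin $p<P$ and an ambiguity order $q<Q$. The receiver takes $K\le N$ Fourier coefficients in each of $P$ PRIs and obtains
\begin{equation}\label{model}
\bm Y=\A\X\B^{\mathrm T}+\bm U .
\end{equation}
Here $\X\in\CC^{N\times PQ}$ holds the target amplitudes, $\bm U$ is noise, and $\A$ is a $K\times N$ partial Fourier matrix with unit norm columns. The slow-time matrix is
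\[
\B=[\B^{(0)},\dots,\B^{(Q-1)}],\qquad \B^{(q)}_{b,p}=P^{-1/2}W_P^{bp}z[b-q].
\]
In the Nyquist regime $\A$ is unitary. Then \eqref{model} splits into one problem $\bm y=\B\x+\bm u$ for each folded range bin.

\subsection{Slow-time formulation}

For $g\in\CC^P$, define $\hat g$ by $g(b)=P^{-1/2}\sum_p\hat g(p)W_P^{bp}$. Every $\x\in\CC^{PQ}$ can be written as $(\hat f_0,\dots,\hat f_{Q-1})$, and then
\begin{equation}\label{rows}
(\B\x)_b=\sum_{q=0}^{Q-1}f_q(b)z[b-q].
\end{equation}
We study the smallest sparse singular value
\[
\sigma_s(\B)=\min\{\|\B\x\|:\ \|\x\|=1,\ \|\x\|_0\le s\}.
\]
In this notation, \cite[Theorem 1]{liu} gives, for a random code,
\begin{equation}\label{spark}
\sigma_{P-Q+1}(\B)>0\quad\text{with probability one.}
\end{equation}

\section{Delay-Doppler Recovery Methods}\label{s3}

Suppose that $\|\x\|_0\le L$, $\|\bm u\|\le\eta$ and $\sigma_{2L}(\B)>0$. The noisy $\ell_0$ decoder returns a sparsest $\x'$ with $\|\bm y-\B\x'\|\le\eta$. Since $\x'-\x$ is $2L$-sparse,
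\[
\|\x'-\x\|\le2\eta/\sigma_{2L}(\B).
\]
No decoder improves this by more than a factor of two. Indeed, take a $2L$-sparse $\bm h$ with $\|\B\bm h\|=2\eta$ and $\|\bm h\|=2\eta/\sigma_{2L}(\B)$, and write it as the difference of two $L$-sparse scenes. Both scenes are consistent with the midpoint of their echoes, so the error on one of them is at least $\eta/\sigma_{2L}(\B)$. We therefore call $1/\sigma_{2L}(\B)$ the \emph{noise amplification}.

We also consider $\ell_1$ minimization, which in the noiseless case minimizes $\|\x'\|_1$ subject to $\B\x'=\bm y$.

\section{Delay-Doppler Recovery Conditions}\label{s4}

\begin{theorem}\label{main}
Fix $Q\ge2$ and $0<\eps<1$. There is $C=C(Q,\eps)$ such that, for all sufficiently large $P$, a random phase code satisfies
\[
\sigma_{(1-\eps)P}(\B)\ \ge\ \exp(-C\log^2P)
\]
with probability at least $1-1/P$.
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

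The range of sparsity is asymptotically the largest possible, since any $P+1$ columns are dependent. The theorem gives the following guarantee in both sampling regimes.

\begin{corollary}
Consider the class of scenes with at most $r$ occupied folded range bins and at most $(1-\eps)P/2$ targets in each. Assume $\sigma_{2r}(\A)>0$ and $\|\bm U\|\le\eta$. On the event of Theorem~\ref{main}, for all $\X,\X'$ in this class with $\|\bm Y-\A\X'\B^{\mathrm T}\|\le\eta$,
\[
\|\X'-\X\|\le\frac{2\eta\exp(C\log^2P)}{\sigma_{2r}(\A)} .
\]
In the Nyquist regime the denominator equals one for every $r$.
\end{corollary}
\begin{proof}
Let $\bm\Delta=\X'-\X$. The columns of $\bm\Delta\B^{\mathrm T}$ are $2r$-sparse, and the rows of $\bm\Delta$ are $(1-\eps)P$-sparse. Hence
$2\eta\ge\|\A\bm\Delta\B^{\mathrm T}\|\ge\sigma_{2r}(\A)\sigma_{(1-\eps)P}(\B)\|\bm\Delta\|$.
\end{proof}

If every target amplitude exceeds twice this error bound, thresholding $\X'$ returns all delays and Dopplers exactly. Moreover, changing each code entry by at most $\tau$ changes $\B$ by at most $\sqrt Q\,\tau$ in operator norm. Theorem~\ref{main} therefore survives quantization of the phases to $O(\log^2P)$ bits.

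\section{Limits of Phase Coding}\label{s5}

The lower bounds use only the orders $q=0,1$. Put $w_b=z[b]/z[b-1]$ for $1\le b<P$.

\begin{lemma}\label{test}
Let $\|g\|=1$ and $g(0)=0$. Suppose that $|w_b-w|\le\tau$ on the support of $g$, where $|w|=1$. Suppose also that $\hat g$ has norm at most $\tau'\le1/2$ outside some set of $k$ indices. Then $\sigma_{2k}(\B)\le\tau+2\tau'$.
\end{lemma}
\begin{proof}
By \eqref{rows}, $\B$ maps $(\hat g,-w\hat g,0,\dots,0)$ to a vector of norm at most $\tau$. Restrict both blocks to the $k$ indices. The resulting vector has norm at least one. Each $\B^{(q)}$ is a contraction, so the image changes by at most $2\tau'$.
\end{proof}

\subsection{Arbitrary phase codes}

\begin{theorem}\label{nogo}
There is an absolute constant $c>0$ such that the following hold for all sufficiently large $P$, all $Q\ge2$ and every phase code. With $s=P/(\log P)^c$, one has $\sigma_s(\B)\le(\log P)^{-c}$. Moreover, noiseless $\ell_1$ minimization fails on some scene with at most $s$ targets.
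\end{theorem}
\begin{proof}
Split the unit circle into $\lceil2\pi\log P\rceil$ equal arcs. This gives a unit number $w$ and a set $Y_0\subset\mathbb Z_P\setminus\{0\}$ of density at least $\alpha=1/(8\log P)$ on which $|w_b-w|\le1/\log P$.

Let $\phi(t)=\sqrt{1+\cos2\pi t}$ and $\mu_a=\int_0^1\phi^a$. Since $\mu_2=1$ and $\phi$ is not constant, $\mu_{1/2}^2<\mu_1<1$. Both $\mu_{1/2}$ and $\mu_1$ exceed $1/2$, because $\phi\le\sqrt2$. Fix $\beta>0$ so small that $\mu_a-\beta>1/2$ for $a\in\{1/2,1\}$ and
\[
r:=\max\Big\{\mu_1+\beta,\ \frac{(\mu_{1/2}+\beta)^2}{\mu_1-\beta}\Big\}<1 .
\]
Let $\ell=\lfloor\frac12\log_2\log P\rfloor$, and let $\langle\cdot\rangle$ denote the average over $p\in\mathbb Z_P$. We choose $d_1,\dots,d_\ell\in\mathbb Z_P$ so that, with $F_j(p)=\prod_{i\le j}\phi(d_ip/P)$, the following hold for $0\le j\le\ell$.
\begin{enumerate}
\item The $2^j$ subset sums of $d_1,\dots,d_j$ are distinct. Hence $\langle F_j^2\rangle=1$.
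\item $(\mu_a-\beta)^j\le\langle F_j^a\rangle\le(\mu_a+\beta)^j$ for $a\in\{1/2,1\}$.
\item The set $Y_j$, where $Y_j=Y_{j-1}\cap(Y_{j-1}-d_j)$ for $j\ge1$, has density at least $2(\alpha/2)^{2^j}$.
\end{enumerate}

They hold for $j=0$. Suppose that they hold for some $j<\ell$. Approximate $\phi^{1/2}$ and $\phi$ uniformly within $\beta/4$ by trigonometric polynomials of a fixed degree $M$. Their coefficients have modulus at most $2$. Call a frequency \emph{large} if, for one of the two values of $a$, the Fourier coefficient of $F_j^a$ there, taken with respect to $\langle\cdot\rangle$, exceeds $\beta\langle F_j^a\rangle/(8M)$ in modulus. Since $\langle F_j^{2a}\rangle\le1$ and $\langle F_j^a\rangle\ge2^{-j}$, Parseval's identity allows only $O(4^j)$ large frequencies.

Exclude $d$ if it is a difference of two subset sums, or if one of $d,2d,\dots,Md$ is large. This excludes $O(4^j)=O(\log P)$ values, fewer than $|Y_j|/2$. Every other $d$ preserves property 1) and satisfies
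\[
\big|\langle F_j^a(p)\,\phi^a(dp/P)\rangle-\mu_a\langle F_j^a\rangle\big|\le\beta\langle F_j^a\rangle,
\]
which preserves property 2). Since $\sum_d|Y_j\cap(Y_j-d)|=|Y_j|^2$, some remaining $d$ has $|Y_j\cap(Y_j-d)|\ge|Y_j|^2/(2P)$. Taking it as $d_{j+1}$ gives property 3).

Pick $b_0\in Y_\ell$. Let $g=2^{-\ell/2}$ at the points $b_0+\sum_{i\in I}d_i$, $I\subset\{1,\dots,\ell\}$, and $g=0$ elsewhere. Then $g$ is a unit vector supported in $Y_0$, and $|\hat g|=F/\sqrt P$ with $F=F_\ell$. The set $\{F\ge1\}$ has at most $P\langle F\rangle\le Pr^\ell$ points. Outside it, $\hat g$ has squared norm at most $\langle F\rangle\le r^\ell$. Lemma~\ref{test} gives
\[
\sigma_{2Pr^\ell}(\B)\le1/\log P+2r^{\ell/2},
\]
which proves the first claim.

For the second, let $g'(b)=w_bg(b)$, with $g'(0)=0$. The vector $\bm h=(\hat g,-\widehat{g'},0,\dots,0)$ lies in the kernel of $\B$. Also $\|\widehat{g'}-w\hat g\|_1\le\sqrt P/\log P=o(\|\hat g\|_1)$, because $\|\hat g\|_1\ge2^{-\ell}\sqrt P$. Define $\lambda$ by $\sqrt\lambda\langle\sqrt F\rangle=\langle F\rangle/10$. The set $\{F<\lambda\}$ carries at most one tenth of $\|\hat g\|_1$. Its complement has density at most $10\langle\sqrt F\rangle^2/\langle F\rangle\le10r^\ell$. So more than half of $\|\bm h\|_1$ lies on a set of at most $20Pr^\ell$ indices. If $\x$ is the restriction of $\bm h$ to that set, then $\x-\bm h$ has the same echo and a smaller $\ell_1$ norm.
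\end{proof}

These scenes occupy one folded range bin, so the obstruction applies to \eqref{model} for every $\A$.

\subsection{Random phase codes}

\begin{theorem}\label{lower}
Fix $Q\ge2$, $0<\delta<1$ and an integer $m\ge2$. For large $P$, each of the following holds for a random code with probability at least $1-1/P$:
\begin{enumerate}
\item $\sigma_{\delta P}(\B)\le\exp(-c_\delta\sqrt{\log P})$, where $c_\delta>0$;
\item if $m$ divides $P$, then $\sigma_{2P/m}(\B)\le\pi(2m\log P/P)^{1/(m-1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The $w_b$ are independent and uniform. Among $k+1$ of them, all lie within arc length $\tau$ of the first with probability $(\tau/\pi)^k$.

For 1), take $k=\lfloor\frac12\sqrt{\log P}\rfloor$ and $\tau=e^{-k}$. The probability above is at least $P^{-1/2}$. Except with probability $1/P$, one of $\lfloor(P-1)/(k+1)\rfloor$ disjoint runs of $k+1$ indices therefore succeeds. On that run, let $g$ be the normalized sequence $\binom k0,\dots,\binom kk$. Then $|\hat g(p)|\le\sqrt{(k+1)/P}\,|\cos(\pi p/P)|^k$. Keep the indices within $\delta P/5$ of zero modulo $P$, and apply Lemma~\ref{test} with $\tau'=\sqrt{k+1}\cos^k(\pi\delta/5)$.

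For 2), let $\tau$ be the stated bound. Except with probability $1/P$, one of the $P/m-1$ nonzero cosets of $(P/m)\mathbb Z_P$ succeeds. The transform of its indicator has $P/m$ nonzero entries, so Lemma~\ref{test} applies with $\tau'=0$.
\end{proof}

When $P$ runs through the powers of two, part 2) shows that the amplification at any constant load is at least a positive power of $P$.

\section{Conclusion}\label{s6}

The noiseless guarantee for random phase coding is attained, up to a factor $1-\eps$ in the number of targets, at an SNR of $O(\log^2P)$ dB. Some growth with $P$ is unavoidable for every phase code, and $\ell_1$ minimization cannot guarantee a constant fraction of the noiseless limit.

Several limitations remain. Theorems~\ref{main} and~\ref{lower} do not match, and we have not determined whether a polynomial amplification is achievable. The order $Q$ is fixed, and the constant $C(Q,\eps)$ is not explicit. Targets lie on the grid, the $\ell_0$ decoder is not efficient, and in the sub-Nyquist regime the conditioning of $\A$ enters as a separate factor.

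\appendix[Proof of Theorem~\ref{main}]

We show that a nearly null sparse vector produces a \emph{resonant configuration} on some number $n$ of rows. There are at most $P^{3Qn}$ configurations with $n$ rows. We then show that each is resonant with probability at most $P^{-4Qn}$, treating large and small $n$ separately.

Below, $C$ denotes constants that depend only on $Q$ and $\eps$, and $P$ is sufficiently large. We put $\Theta=P^{C_2}$, where $C_2=C_2(Q,\eps)\ge4$ is chosen last. The constants $C$ do not depend on this choice.

\subsection{Reduction to configurations}

A support $S=(S_0,\dots,S_{Q-1})$, with $S_q\subset\mathbb Z_P$, is \emph{admissible} if the densities $\delta_q=|S_q|/P$ sum to at most $1-\eps$. Let $\Pi_{S_q}$ be the orthogonal projection onto the sequences $g$ with $\hat g$ supported in $S_q$. All its diagonal entries equal $\delta_q$.

\begin{lemma}\label{compress}
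For each set $\Omega$ of $n\ge1$ rows there is a family $\mathcal S(\Omega)$ of at most $P^{2Qn}$ admissible supports with the following property. For every admissible $S$, some $S'\in\mathcal S(\Omega)$ satisfies
\[
\|(I-\Pi_{S'_q})g\|^2\le nP\,\|(I-\Pi_{S_q})g\|^2
\]
for all $q$ and all $g$ supported in $\Omega$.
\end{lemma}
\begin{proof}
From the vectors $(W_P^{-bp})_{b\in\Omega}$, $p\notin S_q$, select a basis of their span with the largest Gram determinant. Let $\Xi_q$ be its index set, so $|\Xi_q|\le n$. By Cramer's rule, each of these vectors has coefficients of modulus at most one in that basis.

At most $(P+1)^{Qn}\le P^{2Qn}$ tuples $(\Xi_q)_q$ occur. Let $\mathcal S(\Omega)$ contain one admissible support for each. If $S$ and $S'$ have the same tuple and $p\notin S'_q$, then
\[
|\hat g(p)|^2\le n\sum_{p'\in\Xi_q}|\hat g(p')|^2\le n\|(I-\Pi_{S_q})g\|^2 .
\]
Summing over $p$ proves the claim.
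\end{proof}

A \emph{configuration} consists of a set $\Omega$ of $n\ge1$ rows, a support $S\in\mathcal S(\Omega)$, and positive integers $k_b$, $b\in\Omega$, such that
\begin{equation}\label{profile}
\#\{b:k_b\ge k\}\le4n2^{-k}\qquad(k\ge1).
\end{equation}
Since $k_b\le\log_2(4n)\le P$, there are at most $P^nP^{2Qn}P^n\le P^{3Qn}$ configurations with $n$ rows.

For $f=(f_0,\dots,f_{Q-1})$ with every $f_q$ supported in $\Omega$, define
\[
\Gamma_q(f_q)=\|(I-\Pi_{S_q})f_q\|^2+\sum_{b\in\Omega}\Theta^{-2k_b}|f_q(b)|^2 .
\]
For $R\subset\Omega$ and a complex code $\zeta$, with $\zeta[p]=0$ for $p<0$, define
\[
G_{R,\zeta}(f)=\sum_q\Gamma_q(f_q)+\sum_{b\in R}\Big|\sum_qf_q(b)\zeta[b-q]\Big|^2 .
\]
We identify this positive definite form on $\CC^{nQ}$ with its matrix, and put
\[
v_b(R,\zeta)=\sum_q\big(G_{R,\zeta}^{-1}\big)_{(b,q),(b,q)}=\sum_q\ \max_{f\ne0}\frac{|f_q(b)|^2}{G_{R,\zeta}(f)} .
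\]
Deleting rows from $R$ cannot decrease $v_b$. The configuration is \emph{resonant} if $v_b(\Omega,z)\ge4\Theta$ for at least $n/2$ rows $b\in\Omega$.

\begin{lemma}\label{reduce}
If no configuration is resonant, then $\sigma_{(1-\eps)P}(\B)\ge(PQ)^{-1/2}\Theta^{-1-\log_2P}$.
\end{lemma}
\begin{proof}
Suppose that $\x=(\hat f_q)_q$ has admissible support $S$ and violates the bound. Let $h_b=\max_q|f_q(b)|$, and rescale so that $\max_bh_b=1$. Then $\|\B\x\|\le\Theta^{-1-\log_2P}$.

Put $\Omega_j=\{b:h_b\ge\Theta^{-j}\}$ for $j\ge0$. Let $J$ be the first $j\ge1$ with $|\Omega_j|\le2|\Omega_{j-1}|$. The sizes more than double before that, so $J\le1+\log_2P$. Take $\Omega=\Omega_J$, $n=|\Omega|$ and $k_b=J+1-\min\{j:b\in\Omega_j\}$. The doubling gives \eqref{profile}.

Let $g$ be the restriction of $\Theta^Jf$ to $\Omega$. Then $|g_q(b)|\le\Theta^{k_b}$. The discarded entries of $\Theta^Jf$ have modulus below one, so $\|(I-\Pi_{S_q})g_q\|^2\le P$. Complete the configuration with the support $S'$ of Lemma~\ref{compress}. We obtain
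\[
G_{\Omega,z}(g)\le QnP^2+Qn+1\le2QP^3 .
\]
Each of the at least $n/2$ rows of $\Omega_{J-1}$ has $\max_q|g_q(b)|\ge\Theta$. For those rows $v_b(\Omega,z)\ge\Theta^2/(2QP^3)\ge4\Theta$, so the configuration is resonant.
\end{proof}

\subsection{A negative moment bound}

We use the Ohsawa--Takegoshi theorem in the following form \cite{ot,blocki}. Let $\mathbb D$ be the unit disc, $V\subset\CC^k$ a ball, and $\varphi$ plurisubharmonic on $\mathbb D\times V$. Every holomorphic $h$ on $V$ has a holomorphic extension $H$ to $\mathbb D\times V$, with $H(0,\cdot)=h$ and
\[
\int_{\mathbb D\times V}|H|^2e^{-\varphi}\le\pi\int_V|h|^2e^{-\varphi(0,\cdot)} .
\]

\begin{lemma}\label{OT}
Let $\varphi$ be continuous and plurisubharmonic on $\CC^n\times\CC^k$, with $\varphi(ta,ty)=\varphi(a,y)$ for $|t|=1$. Let $\psi$ be continuous on $\CC^n$, with $\psi(ta)\le\psi(a)$ for all complex $|t|\le1$. Then
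\[
\iint e^{-\psi(a)-\varphi(a,y)}\,da\,dy\le2\cdot4^n\int e^{-\psi(a)}da\int e^{-\varphi(0,y)}dy .
\]
\end{lemma}
\begin{proof}
Write $\mathcal I(a)=\int e^{-\varphi(a,y)}dy$. Fix $a$ and a ball $V$ centered at zero. Extend $h=1$ using the weight $\varphi(ta,y)$. The average of $H(e^{\mathrm i\vartheta}t,e^{\mathrm i\vartheta}y)$ over $\vartheta$ is the constant $H(0,0)=1$. The weight is invariant under these rotations, so averaging does not increase the weighted norm. Letting $V$ grow, we get
\[
\int_{\mathbb D}\mathcal I(ta)\,dt\le\pi\mathcal I(0).
\]
Multiply by $e^{-\psi(a/2)}$ and integrate over $a$. On the left, keep only $1/2\le|t|<1$ and substitute $a'=ta$. The Jacobian $|t|^{-2n}$ is at least one, and $\psi(a'/(2t))\le\psi(a')$. Thus $\frac{3\pi}4\int\mathcal Ie^{-\psi}\le\pi4^n\mathcal I(0)\int e^{-\psi}$.
\end{proof}

Fix a configuration and a set $R\subset\Omega$ with no row below $Q-1$. Let $E(f)$ be the banded matrix with rows $b\in R$ and entries $E(f)_{b,b-q}=f_q(b)$, its other entries being zero. The last sum in $G_{R,\zeta}(f)$ is then $\|E(f)\zeta\|^2$. Put
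\[
D(f)=\det\big(I+E(f)E(f)^{\mathrm H}\big).
\]
By the Cauchy--Binet formula, $D(f)$ is the sum of the squared moduli of all minors of $E(f)$, including the empty minor. Hence $D\ge1$ and $\log D$ is plurisubharmonic.

\begin{lemma}\label{moment}
With $df$ denoting Lebesgue measure on $\CC^{nQ}$,
\[
\int e^{-\sum_q\Gamma_q(f_q)}D(f)^{-(1-\eps/2)}\,df\le C^n\prod_{b\in\Omega\setminus R}\Theta^{2k_b}.
\]
\end{lemma}
\begin{proof}
Put $\gamma_q=\delta_q+\eps/(2Q)$, so that $\sum_q\gamma_q\le1-\eps/2$. Define $\mathcal J_Q=1$ and
\[
\mathcal J_q=\int e^{-\sum_{i\ge q}\Gamma_i(f_i)}\,D(0,\dots,0,f_q,\dots,f_{Q-1})^{-\sum_{i\ge q}\gamma_i}\,df_q\cdots df_{Q-1}.
\]
It suffices to bound $\mathcal J_0$.

Suppose that $f_0=\dots=f_{q-1}=0$. For $R'\subset R$, the submatrix of $E(f)$ with rows $R'$ and columns $R'-q$ is triangular with diagonal entries $f_q(b)$. Summing over $R'$ gives $D(f)\ge\prod_{b\in R}(1+|f_q(b)|^2)$. We use this on the factor $D^{-\gamma_q}$ only, and apply Lemma~\ref{OT} with $a=f_q$, $y=(f_i)_{i>q}$ and
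\[
\psi=\psi_q:=\Gamma_q+\gamma_q\sum_{b\in R}\log(1+|f_q(b)|^2),\qquad
\varphi=\sum_{i>q}\big(\Gamma_i+\gamma_i\log D\big).
\]
This gives
\begin{equation}\label{peel}
\mathcal J_q\le2\cdot4^n\,\mathcal J_{q+1}\int e^{-\psi_q},
\end{equation}
where the case $q=Q-1$ holds without the lemma.

To evaluate the last integral, let $s_b$, $b\in R$, be independent Gamma variables of shape $\gamma_q$ and scale one, so that $\EE e^{-s_bt}=(1+t)^{-\gamma_q}$. Let $\Delta$ be diagonal, with $\Delta_{bb}=\min(1,s_b)$ on $R$ and $\Delta_{bb}=\Theta^{-2k_b}$ on $\Omega\setminus R$. Let $M$ be the $\Omega\times\Omega$ submatrix of $\Pi_{S_q}$, so $0\preceq M\preceq I$. Gaussian integration gives
\[
\int e^{-\psi_q}\le\pi^n\,\EE\det(I-M+\Delta)^{-1}.
\]
Furthermore,
\begin{align*}
\det(\Delta+I-M)&\ge\det\big(\Delta+(I-\Delta)^{1/2}(I-M)(I-\Delta)^{1/2}\big)\\
&=\det\big(I-M+M^{1/2}\Delta M^{1/2}\big)\\
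&\ge\exp\operatorname{tr}(M\log\Delta)=\prod_{b\in\Omega}\Delta_{bb}^{\delta_q}.
\end{align*}
The first line follows by expanding both determinants in the principal minors of $I-M$. The second is the identity $\det(I-XY)=\det(I-YX)$. The third is Jensen's inequality $\operatorname{tr}\log(V^{\mathrm H}XV)\ge\operatorname{tr}V^{\mathrm H}(\log X)V$. Here $X=I\oplus\Delta$, and $V$ is the isometry obtained by stacking $(I-M)^{1/2}$ on $M^{1/2}$.

Since $0<\gamma_q\le1$, the density of $s_b$ is at most $s^{\gamma_q-1}$. Hence $\EE\min(1,s_b)^{-\delta_q}\le1+2Q/\eps$, and
\[
\int e^{-\psi_q}\le C^n\prod_{b\in\Omega\setminus R}\Theta^{2k_b\delta_q}.
\]
Iterating \eqref{peel} and using $\sum_q\delta_q\le1$ finishes the proof.
\end{proof}

\subsection{Configurations with many rows}

We need an elementary small ball estimate.

\begin{lemma}\label{ball}
Let $F$ be a nonzero vector valued polynomial in $d$ variables, of degree at most $Q$ in each. Let $\|F\|_\infty$ be its maximal norm on the unit torus. For $z$ uniform on the torus and $0<\tau<1$,
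\[
\PP\{\|F(z)\|<\tau\|F\|_\infty\}\le dQ\,\tau^{1/(dQ)} .
\]
\end{lemma}
\begin{proof}
By projecting on the direction of a maximal value, we may assume that $F$ is scalar. Let $d=1$. On the event, some root $a$ satisfies $|z-a|<\tau^{1/Q}(1+|a|)$. We have $|z-a|\ge(1+|a|)|\sin(\vartheta/2)|$, where $\vartheta=\arg z-\arg a$. Each root therefore contributes probability at most $\tau^{1/Q}$.

For general $d$, replace the coordinates of a maximizing point by random ones, one at a time. Each replacement multiplies $|F|$ by at least $\tau^{1/d}$, except with probability $Q\tau^{1/(dQ)}$.
\end{proof}

Define $\theta$ by $14\sqrt{Q\theta}=\eps/(16Q)$, and let $n_0=\lceil1/\theta\rceil$.

\begin{lemma}\label{large}
If $C_2$ is large enough, every configuration with $n>n_0$ rows is resonant with probability at most $P^{-4Qn}$.
\end{lemma}
\begin{proof}
Only the code entries indexed by $\mathcal P=\{b-q\ge0:\ b\in\Omega,\ 0\le q<Q\}$ matter, and $|\mathcal P|\le\min(Qn,P)$.

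\emph{Step 1: Gaussian codes.} Fix $R\subset\Omega$ with no row below $Q-1$ and with $|\Omega\setminus R|\le2Q\theta n$. Let $\mathcal E_R$ be the set of codes $\zeta$ such that $|\zeta[p]|\le2$ on $\mathcal P$ and $v_b(R,\zeta)\ge2\Theta$ for at least $n/4$ rows $b\in R$. Let $\zeta$ have independent standard complex Gaussian entries, and consider
\[
Z(\zeta)=\int e^{-G_{R,\zeta}(f)}D(f)^{\eps/2}\,df .
\]
Since $\EE e^{-\|E(f)\zeta\|^2}=1/D(f)$, the mean of $Z$ is the integral in Lemma~\ref{moment}. By \eqref{profile},
\[
\sum_{b\in\Omega\setminus R}k_b\le\sum_{k\ge1}\min(2Q\theta n,4n2^{-k})\le n\sqrt{8Q\theta}\sum_{k\ge1}2^{-k/2}\le7n\sqrt{Q\theta}.
\]
Hence $\EE Z\le C^n\Theta^{\eps n/(16Q)}$.

Now fix $\zeta\in\mathcal E_R$, and let $f$ be complex Gaussian with covariance $G_{R,\zeta}^{-1}$. Rows of $E(f)$ in the same residue class modulo $Q$ have disjoint supports. Keeping one class of rows and averaging over the $Q$ classes gives
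\[
\log D(f)\ge\frac1Q\sum_{b\in R}\log\Big(1+\sum_q|f_q(b)|^2\Big).
\]
If $v_b(R,\zeta)\ge2\Theta$, then some $f_q(b)$ has variance at least $2\Theta/Q$. A standard complex Gaussian $\xi$ has $\EE\log|\xi|^2=-0.577\ldots>-\log2$, so $\EE_f\log|f_q(b)|^2\ge\log(\Theta/Q)$. The eigenvalues of $G_{R,\zeta}$ are at most $2+4Q$. By Jensen's inequality,
\[
Z(\zeta)\ge\frac{\pi^{nQ}}{\det G_{R,\zeta}}\exp\Big(\frac\eps2\,\EE_f\log D(f)\Big)\ge C^{-n}\Theta^{\eps n/(8Q)} .
\]
Markov's inequality now gives
\begin{equation}\label{gauss}
\PP_{\mathrm{Gauss}}(\mathcal E_R)\le C^n\Theta^{-\eps n/(16Q)} .
\end{equation}

\emph{Step 2: Perturbing the phase code.} A phase code has no density on $\CC^{\mathcal P}$, so \eqref{gauss} does not apply to it directly. Let $\rho=P^{-C_1}$. Let $\xi[p]$ be independent of each other and of $z$, and uniform in the disc of radius $\rho$. Start from $\zeta=z$ and $R=\Omega$, and visit the indices $p\in\mathcal P$ in increasing order.

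Call $p$ \emph{unstable} if some change of the current $\zeta[p]$ by at most $\rho$ multiplies some $v_b(R,\zeta)$ by less than $1-1/(2P)$. If $p$ is unstable, delete the rows $p,\dots,p+Q-1$ from $R$. After this deletion the form does not depend on $\zeta[p]$. Whether or not $p$ is unstable, then replace $\zeta[p]$ by $z[p]+\xi[p]$. At the end, also delete the rows below $Q-1$.

The final values satisfy
\begin{equation}\label{keep}
v_b(R,z+\xi)\ge\Big(1-\frac1{2P}\Big)^Pv_b(\Omega,z)\ge\tfrac12v_b(\Omega,z).
\end{equation}

\emph{Step 3: Few indices are unstable.} Fix $R$ and all code entries except $\zeta[p]$. The form $G_{R,\zeta}$ is a sum of squared moduli of linear forms in $f$. The entry $\zeta[p]$ occurs in at most $Q$ of these linear forms, and it occurs affinely. Cramer's rule and the Cauchy--Binet formula give
\[
v_b=\|F_b(\zeta[p])\|^2/\|F(\zeta[p])\|^2,
\]
where $F$ and the $F_b$ are nowhere vanishing vector valued polynomials of degree at most $Q$.

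On the disc of radius $2$, the derivative of such a polynomial is at most $Q^22^Q$ times its maximum on the unit circle. Suppose that at $z[p]$ each of these $n+1$ polynomials has norm at least $8PQ^22^Q\rho$ times that maximum. A change of size $\rho$ then alters each norm by a relative amount at most $1/(8P)$, and $p$ is not unstable. By Lemma~\ref{ball}, the unstable values of $z[p]$ have probability at most
\[
(n+1)Q\,(8PQ^22^Q\rho)^{1/Q}\le P^2\rho^{1/Q}.
\]

Fix $\xi$ and a set $H\subset\mathcal P$. For $p\in H$, let $U_p$ be the set of unstable values of $z[p]$, computed with the deletions prescribed by the elements of $H$ below $p$. The set $U_p$ does not depend on $z[p']$ for any $p'\in H$ with $p'\le p$. If $H$ is the set of unstable indices, then $z[p]\in U_p$ for all $p\in H$. Integrating over $z[p]$, $p\in H$, in increasing order bounds the probability of this event by $(P^2\rho^{1/Q})^{|H|}$.

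Choose $C_1=C_1(Q,\eps)$ large. Summing over $H$, at least $\theta n$ indices are unstable with probability at most
\[
2^{Qn}(P^2\rho^{1/Q})^{\theta n}\le\tfrac12P^{-4Qn}.
\]

\emph{Step 4: Combining the estimates.} Suppose that the configuration is resonant and fewer than $\theta n$ indices are unstable. At most $Q\theta n+Q\le2Q\theta n\le n/4$ rows were deleted. By \eqref{keep}, $z+\xi\in\mathcal E_R$ for one of at most $2^n$ sets $R$ allowed in Step 1.

The entries of $z+\xi$ are independent, lie in the disc of radius $2$, and have density at most $1/(\pi\rho^2)$. This is at most $e^4\rho^{-2}$ times the standard complex Gaussian density. By \eqref{gauss}, this case has probability at most
\[
2^n(e^4\rho^{-2})^{Qn}C^n\Theta^{-\eps n/(16Q)},
\]
which is at most $\frac12P^{-4Qn}$ when $C_2$ is large enough.
\end{proof}

\subsection{Configurations with few rows}

When $n\le n_0$, the first $Q-1$ rows cannot be discarded. We combine \eqref{spark} with compactness instead.

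\begin{lemma}\label{small}
If $C_2$ is large enough, every configuration with $n\le n_0$ rows is resonant with probability at most $P^{-4Qn}$.
\end{lemma}
\begin{proof}
Let $G^0_z$ be the form $G_{\Omega,z}$ without the terms containing $\Theta$. We claim that
\begin{equation}\label{detlow}
\max_z\det G^0_z\ge c(Q,\eps)>0
\end{equation}
for all large $P$, all $\Omega$ with $1\le|\Omega|\le n_0$ and all admissible $S$. The maximum is over phase codes.

Suppose that \eqref{detlow} fails. Then the maximum tends to zero along a sequence of instances with $P\to\infty$. Write $\Omega=\{b_1<\dots<b_n\}$. Pass to a subsequence on which $n$ is fixed and each $\delta_q$ converges to a limit $\bar\delta_q$. We may also fix which of the integers $b_i-q$ coincide and which are negative. The code dependent part of $G^0_z$ is then the same expression, in the same number of code variables, along the whole subsequence.

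By a diagonal argument, we may assume that for each $k\in\mathbb Z^n$ the congruence $\sum_ik_ib_i\equiv0\pmod P$ eventually always holds or eventually always fails. Those $k$ for which it holds form a finitely generated group $\Lambda$. Let $\mathcal T$ be the closed subgroup of the $n$-torus defined by $t^k=1$ for $k\in\Lambda$, and let $\nu$ be its Haar probability measure. The points $\chi(p)=(W_P^{-b_ip})_i$ eventually all lie in $\mathcal T$. Comparing Fourier coefficients shows that the law of $\chi(p)$, for uniform $p$, converges weakly to $\nu$.

On a further subsequence, the part of this law coming from $p\notin S_q$ converges to a measure $\mu_q\le\nu$ of mass $1-\bar\delta_q$. The form $\|(I-\Pi_{S_q})f_q\|^2$ on $\CC^n$ converges to
\[
\int\Big|\sum_if_q(b_i)t_i\Big|^2d\mu_q(t).
\]
The limit of $G^0_z$ is singular for every choice of the code variables. So for every such choice there is $f\ne0$ that makes all the row sums \eqref{rows} vanish and satisfies $\sum_if_q(b_i)t_i=0$ for $\mu_q$-almost every $t$ and every $q$.

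The group $\mathcal T$ has finitely many connected components, each a translate of a torus. Let $\mathcal T_q$ be the union of those with positive $\mu_q$-measure. Because $\mu_q\le\nu$, real analyticity forces $\sum_if_q(b_i)t_i=0$ on all of $\mathcal T_q$. Also $\nu(\mathcal T_q)\ge1-\bar\delta_q$, and $\mathcal T_q$ is both open and closed in $\mathcal T$. Far along the subsequence, the sets $S'_q=\{p:\chi(p)\notin\mathcal T_q\}$ therefore have total size at most $(1-\eps/2)P\le P-Q+1$.

Fix one such $P$, and place $f$ on the corresponding rows $\Omega$. Then $\hat f_q$ vanishes outside $S'_q$. Thus every phase code of length $P$ has a nonzero null vector with at most $P-Q+1$ nonzero entries. This contradicts \eqref{spark} and proves \eqref{detlow}.

If the configuration is resonant, the least eigenvalue of $G_{\Omega,z}$, and hence of $G^0_z$, is at most $Q/(4\Theta)$. All eigenvalues of $G^0_z$ are at most $1+Q$, so $\det G_z^0\le C/\Theta$. By the Cauchy--Binet formula, $\det G^0_z=\|F(z)\|^2$ for a polynomial $F$ of degree at most $Q$ in each of at most $n_0Q$ variables. Lemma~\ref{ball} and \eqref{detlow} bound the probability by $C\Theta^{-1/(2n_0Q^2)}$. For large $C_2$, this is at most $P^{-4Qn_0}$.
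\end{proof}

We now fix $C_2$ as required by Lemmas~\ref{large} and~\ref{small}. The probability that some configuration is resonant is at most
\[
\sum_{n\ge1}P^{3Qn}P^{-4Qn}\le1/P .
\]
Outside this event, Lemma~\ref{reduce} gives $\sigma_{(1-\eps)P}(\B)\ge(PQ)^{-1/2}P^{-C_2(1+\log_2P)}$. This proves Theorem~\ref{main}. \qed

\end{document}
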